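# The Cut Relaxation of Connected Data Placement Has Integrality Gap at Least 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well linear programming can approximate the *connected data placement problem* of Baev, Rajaraman and Swamy. Unit-length objects are stored in capacitated caches in a metric space, each client reads its object from some cache, and the copies of each object are joined to a root by a Steiner tree. The goal is to minimize the total storage, access and tree cost. The standard relaxation combines the data placement LP with the cut LP for Steiner trees, and each of these parts gives a lower bound of 2 on its integrality gap.

We show that the integrality gap is at least 5/2. Our instances have unit capacities, which must be respected exactly, and object-dependent storage costs. The bound persists when all valid inequalities for the placement variables are added.

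We also determine, up to a constant factor, the price of approaching the Steiner-tree factor of 2. Suppose that the total cost of an integer solution is to be bounded with coefficient $2+\varepsilon$ on the fractional tree cost, where $0<\varepsilon\le 3$. Then the coefficient on the fractional access cost must be at least $1+3/(4\varepsilon)$, and $7+6/\varepsilon$ suffices. In particular, the integrality gap lies between 5/2 and 9.

## 1 Introduction

Consider a network in which data is both read and written. Keeping many copies of an object makes reading cheap, since each client finds a copy nearby. It makes writing expensive, since an update must reach every copy. When several objects compete for the same caches, a further difficulty appears: the caches along a cheap update route for one object may be needed for the others. We ask how much of this difficulty is visible to a linear program.

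Baev, Rajaraman and Swamy [2] formalized this setting as the *connected data placement problem*. There are caches $\mathcal F$ and clients $\mathcal D$ in a metric space with distances $c$, and a set $\mathcal O$ of objects. Cache $i$ can hold $u_i$ objects, where $u_i$ is an integer, and storing object $o$ there costs $f_i^o$. Client $j$ requests object $o(j)$ with demand $d_j$. Object $o$ has a root $r_o\in\mathcal D\cup\mathcal F$ and a weight $M_o\ge1$.

A solution stores a set $O(i)$ of at most $u_i$ objects in each cache $i$, and assigns each client $j$ to a cache $i(j)$ holding $o(j)$. For each object $o$, it also chooses a Steiner tree $T_o$, in the complete graph on $\mathcal D\cup\mathcal F$, that contains $r_o$ and all caches holding $o$. Its cost is
$$\sum_i\sum_{o\in O(i)}f_i^o+\sum_j d_jc_{i(j)j}+\sum_o M_o\,c(T_o).$$

The 14-approximation guarantee of [2] is stated relative to a natural LP, which we call the *cut relaxation*. This LP contains the undirected Steiner tree relaxation, whose integrality gap is 2. It also contains the data placement relaxation, which inherits a lower bound of 2 from the star example for $k$-median. We know of no earlier lower bound above 2. One might therefore hope to round the tree and the placement together while losing a factor of 2 on each.

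**Our results and techniques.** Our main result (Section 3) rules this out: the integrality gap of the cut relaxation is at least 5/2. In our fractional solution the placement variables are an average of feasible integer placements. The excess over 2 thus comes from the interaction between the trees and the capacities.

The construction gives more. Let $F$, $C$ and $Z$ be the storage, access and tree costs of a fractional solution. We say that a relaxation has an *$(\alpha,\beta)$-guarantee* if there is a constant $\gamma$ such that, for every instance and every feasible fractional solution, some integer solution costs at most $\gamma F+\beta C+\alpha Z$. For $0<\varepsilon\le3$ we prove that a $(2+\varepsilon,\beta)$-guarantee requires
$$\beta\ \ge\ 1+\frac{3}{4\varepsilon}.$$
Hence the coefficient 2 on the tree cost cannot be attained, however large the other two coefficients are.

The instances consist of many parallel rings. The fractional solution spreads one object thinly over all of them and pays almost nothing to move between rings. The capacities allow an integer solution only one copy per ring, so it must either change rings often or leave clients far from a copy. Asymptotically, every way of balancing these two expenses costs at least $2Z+C+\sqrt{3CZ}$.

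In Section 4 we show that the order $1/\varepsilon$ is correct. We give a rounding procedure of cost at most $F+(7+6/\varepsilon)C+(2+\varepsilon)Z$. In Section 5 we extend both bounds to the variant that limits the number of copies of each object. We also show that a trade-off of the same order holds for the configuration relaxation, which treats each single object exactly.

Our lower bounds concern relaxations and are not NP-hardness results. They use storage costs and exact capacities. We do not determine the exact integrality gap, which lies in $[5/2,9]$.

**Related work.** Data placement without trees was introduced by Baev and Rajaraman [1]. Its approximation factor was lowered from 20.5 [1] to 10 [2], then to 8 by Swamy [14] through a reduction to the matroid median problem of Krishnaswamy et al. [11], and recently to $1+2e$ by Etesami [6]. Krishnaswamy, Li and Sandeep [12] obtained 7.081 for matroid median.

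With a single object, the connected problem is connected facility location. The corresponding LP was used by Gupta et al. [9] and by Swamy and Kumar [15]. Sampling algorithms achieve factors of 4 [5] and 3.19 [8] relative to the integer optimum. The analysis in [5] balances the cost of attaching sampled clients to a tree against the distance that the other clients travel. Our instances force an integer solution to pay a balance of this kind.

The result closest in spirit to ours is that of Könemann et al. [10]. They showed that adding penalties to the Steiner forest LP raises its integrality gap from 2 to at least 9/4. Our construction does not use theirs.

### 1.1 Relationship with the work of [2]

The problem and the relaxation are exactly those of Section 4 of [2]. Our instances start from the classical cycle example for the Steiner cut LP. They use auxiliary objects to occupy caches, as the hardness reduction in Section 6 of [2] does.

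Our rounding procedure is assembled from known tools: demand consolidation from [3], the pairing of neighboring clusters from Charikar and Li [4], and the minimization of a linear upper bound over an integral polytope, as in [11, 14]. Unlike the procedure in [2], it accounts for tree costs when it chooses caches. An example at the end of Section 4 shows that, without this, the procedure in [2] can lose an unbounded factor on some optimal LP solutions. The statement of Theorem 4.1 of [2] remains true and follows from our Theorem 4.3.

## 2 An LP relaxation

Let $G_o$ be the set of clients requesting $o$. For $S\subseteq\mathcal D\cup\mathcal F$, let $\delta(S)$ be the set of edges with exactly one end in $S$. Distinct clients and caches may be co-located. The cut relaxation, denoted (CP), minimizes $F+C+Z$, where
$$F=\sum_{i,o}f_i^oy_i^o,\qquad C=\sum_{i,j}d_jc_{ij}x_{ij},\qquad Z=\sum_oM_o\sum_ec_ez_e^o,$$
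over nonnegative $(x,y,z)$ satisfying
$$\sum_ix_{ij}\ge1\quad\forall j,\qquad x_{ij}\le y_i^{o(j)}\quad\forall i,j,\qquad \sum_oy_i^o\le u_i\quad\forall i, \tag{1}$$
$$\sum_{e\in\delta(S)}z_e^o\ \ge\ \sum_{i\in S}x_{ij}\qquad\forall o,\ \ j\in G_o,\ \ S\not\ni r_o. \tag{2}$$
The variables $y$, $x$ and $z$ describe the placement, the assignment and the trees. The integrality gap is the supremum, over instances, of the ratio between the integer optimum and the optimum of (CP).

## 3 The lower bound

Fix $\varepsilon\in(0,3]$ and put $a=3/(2\varepsilon)$. Thus $a\ge1/2$ and $\varepsilon a=3/2$. The bound 5/2 will come from $\varepsilon=1/2$ and $a=3$.

### 3.1 Overview of the construction

There are $n$ stations around a circle, at spacing $a$, and $n$ disjoint rings pass through all of them. Each station has a client of demand $\varepsilon$ at distance 1 from every ring. Per station, the LP pays about $a/2$ for the tree and $\varepsilon$ for access.

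An integer solution must go nearly all the way around, which costs $a$ per station, and it also pays $\varepsilon$ for access. A station with no copy pays a further $\varepsilon a=3/2$. To put a copy at every station, with only one on each ring, the tree must keep changing rings by passing through clients.

A change costs 2. A branch of length 1 at the same client then reaches one more ring, so two copies can be had for a cost of 3. This again is $3/2$ per station. We prove that no other strategy does better, apart from an additive term independent of $n$.

### 3.2 The instance and a fractional solution

Let $n\ge3$ and $\Lambda=n^2(2+an)$. We define a graph $H$ and let $c$ be its shortest-path metric.

For $s,p\in\mathbb Z_n$ there is a cache $(s,p)$ of capacity 1, which lies on *ring* $s$ at *station* $p$. A *ring edge* of length $a$ joins $(s,p)$ to $(s,p+1)$. Station $p$ also has a client $j_p$, joined to each cache $(s,p)$ by a *spoke* of length 1.

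Every object has root $j_0$. There are two kinds of objects.

- The *main object* has weight $\Lambda$ and no storage costs. Each $j_p$ requests it with demand $\varepsilon\Lambda$.
- Each ring $s$ has $n-1$ *fillers*. A filler has weight 1 and one client of demand 1, co-located with $j_0$. Its storage cost is 0 on ring $s$ and $K=\Lambda n(a+\frac32+\varepsilon)$ elsewhere.

**Lemma 3.1** *(CP) has a feasible solution with*
$$F=0,\qquad C\le\Lambda\left(\varepsilon n+\tfrac12\right),\qquad Z\le\Lambda\left(\tfrac{an}2+\tfrac32\right),$$
*in which $(x,y)$ is an average of integer solutions of (1).*

**Proof :** For $t\in\mathbb Z_n$, consider the following placement. On ring $s$, store the main object at station $s-t$, and store the $k$-th filler at station $s-t+k$ for $1\le k\le n-1$. Assign $j_p$ to $(p+t,p)$, and assign each filler's client to its only copy. Every cache holds exactly one object.

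Let $(x,y)$ be the average of these $n$ solutions. Then $j_p$ is assigned to each cache at station $p$ to the extent $1/n$. The client of a filler is assigned to each cache of that filler's ring to the extent $1/n$. No storage cost is paid.

For a filler of ring $s$, put $z_e=1/n$ on the edge from $j_0$ to each cache of ring $s$. This satisfies (2). Every cache is within $1+an/2$ of $j_0$, and there are fewer than $n^2$ fillers. So the fillers contribute at most $\Lambda/2$ to each of $C$ and $Z$.

For the main object, put $z_e=1/(2n)$ on every ring edge and $z_e=1/n$ on every spoke at $j_0$. To check (2), take a client $j_p$ and a set $S\not\ni j_0$, and consider a ring $s$ with $(s,p)\in S$. If $(s,0)\in S$, the spoke from $j_0$ to $(s,0)$ lies in $\delta(S)$. Otherwise at least two edges of ring $s$ lie in $\delta(S)$. Either way the left side of (2) gains at least $1/n$, and different rings use different edges. Hence (2) holds.

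The main object contributes $\Lambda\varepsilon n$ to $C$ and $\Lambda(an/2+1)$ to $Z$. ∎

### 3.3 Bounding the cost of an integer solution

Fix an integer solution that stores no filler outside its own ring. Every filler has a client and so must be stored somewhere. The fillers therefore occupy at least $n-1$ caches of each ring. Let $X\neq\emptyset$ be the set of caches holding the main object. Then
$$X\text{ contains at most one cache of each ring.}\tag{$*$}$$

Replace each edge of the main object's tree by a shortest path in $H$, and take a spanning tree of the union. This gives a tree $T\subseteq H$, of no greater length, that contains $j_0$ and $X$.

Call station $p$ *stocked* if it has a cache of $X$, and call it a *hub* if $j_p\in T$. Let $0=p_0<\dots<p_{h-1}$ be the hubs, and put $p_h=n$, which is station 0 again.

The hubs divide the circle into $h$ *sectors*. Sector $k$ has *ends* $p_k$ and $p_{k+1}$, and *width* $p_{k+1}-p_k$. Its *interior* stations are those strictly between its ends. It *owns* the stations $p_k,\dots,p_{k+1}-1$ and all ring edges between its ends. Thus each station and each ring edge has exactly one owner. A sector is *bridged* if, for some ring, $T$ contains all edges of that ring that the sector owns.

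**Lemma 3.2** *The following hold.*

*(i) $T$ contains at least $h+|X|-1$ spokes.*

*(ii) If $(s,p)\in X$ and $p$ is interior to a sector, then $T$ contains a path on ring $s$, within that sector, from $(s,p)$ to one of its ends.*

*(iii) At most one sector is not bridged.*

**Proof :** For (i), contract every ring to a single vertex and delete loops. The image of $T$ is connected and all its edges are spokes. It has $h$ client vertices and, by $(*)$, at least $|X|$ ring vertices.

The tree has no spoke at an interior station. So the path in $T$ from $(s,p)$ to $j_0$ stays on ring $s$ until it reaches an end of the sector. This proves (ii).

For (iii), take any two sectors. The stations interior to neither form two disjoint arcs, each containing a hub. A path in $T$ between these hubs must traverse one of the two sectors from end to end. It cannot change rings in the interior, so that sector is bridged. ∎

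Let $\rho(p)$ be the cyclic distance from $p$ to the nearest stocked station. A path from $j_p$ to $X$ uses at least one spoke and at least $\rho(p)$ ring edges. The access cost of $j_p$ is therefore at least $\Lambda(\varepsilon+\frac32\rho(p))$.

Put $w(p)=1$ if $p$ is stocked, and $w(p)=\frac32\rho(p)$ otherwise. If a sector owns $m$ ring edges of $T$, define its *value* to be
$$W=1+am+\sum_{p\text{ owned by the sector}}w(p).$$
There are $h$ sectors and at most $|X|$ stocked stations. By Lemma 3.2(i), the tree and access costs of the main object add up to at least
$$\Lambda\Big(\varepsilon n-1+\sum_{\text{sectors}}W\Big). \tag{3}$$

**Lemma 3.3** *A bridged sector of width $g$ has value at least $(a+\frac32)g$. Any sector of width $g$ has value at least $(a+\frac32)g-\frac12-\frac23(a+\frac32)^2$.*

**Proof :** Let $b$ be the number of stocked interior stations, so that the sector owns at most $b+1$ stocked stations. Let $\sigma\ge0$ be the sum of $\frac32(\rho(p)-1)$ over the unstocked stations that it owns. Then $\sum_p w(p)\ge\frac32g-\frac{b+1}2+\sigma$, and hence
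$$W\ \ge\ am+\tfrac32g-\tfrac{b-1}2+\sigma. \tag{4}$$

At each stocked interior station choose one cache of $X$, together with a path as in Lemma 3.2(ii). Call these paths *tails*. Each tail has at least one edge, and by $(*)$ the $b$ tails lie on different rings.

Suppose first that the sector is bridged. The bridging ring supplies $g$ edges and contains at most one tail. So $m\ge g+\max(b-1,0)$. Since $a\ge\frac12$, inequality (4) gives $W\ge(a+\frac32)g$.

For the general bound, let $\ell$ and $r$ be the numbers of edges in the longest tails that go to the left end and to the right end, respectively. Take the number to be 0 if there is no such tail. Put $q=\max(g-\ell-r,0)$. Counting these tails in full, and one edge from each of the others, gives
$$m\ \ge\ g-q+\max(b-2,0).$$
By (4) and $a\ge\frac12$,
$$W\ \ge\ (a+\tfrac32)g-\tfrac12-aq+\sigma.$$

If $q\ge1$, the stations at offsets $\ell+1,\dots,\ell+q-1$ from the left end are unstocked, by the choice of $\ell$ and $r$. The one at offset $\ell+t$ has $\rho\ge\min(t,q-t)$. These minima sum to $\lfloor q^2/4\rfloor$, so
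$$\sigma\ \ge\ \tfrac32\left(\lfloor q^2/4\rfloor-(q-1)\right)\ \ge\ \tfrac38q^2-\tfrac32q.$$
The resulting bound $\sigma\ge\frac38q^2-\frac32q$ also holds for $q=0$. Therefore
$$\sigma-aq\ \ge\ \tfrac38q^2-(a+\tfrac32)q\ \ge\ -\tfrac23(a+\tfrac32)^2.\qquad∎$$

**Lemma 3.4** *Every integer solution costs at least $\Lambda\left(n(a+\frac32+\varepsilon)-\kappa\right)$, where $\kappa=\frac32+\frac23(a+\frac32)^2$.*

**Proof :** A solution that stores a filler outside its ring pays at least $K$, which exceeds the bound. For any other solution, (3) applies. The widths of the sectors sum to $n$, and at most one sector is not bridged. Lemma 3.3 now gives the claim. ∎

Take $\varepsilon=1/2$, so that $a=3$ and $\kappa=15$. By Lemmas 3.1 and 3.4, the ratio between the integer and fractional optima is at least
$$\frac{5n-15}{2n+2}.$$
This exceeds 2 for $n\ge20$ and tends to $5/2$.

For general $\varepsilon$, apply a $(2+\varepsilon,\beta)$-guarantee to the solution of Lemma 3.1, divide by $\Lambda n$, and let $n\to\infty$. We obtain
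$$a+\tfrac32+\varepsilon\ \le\ \beta\varepsilon+(2+\varepsilon)\tfrac a2\ =\ \beta\varepsilon+a+\tfrac34,$$
that is, $\beta\ge1+3/(4\varepsilon)$. Finally, the vector $(x,y)$ of Lemma 3.1 satisfies every linear inequality that is valid for the integer solutions of (1). We have proved the following.

**Theorem 3.5** *The integrality gap of (CP) is at least $5/2$. For $0<\varepsilon\le3$, a $(2+\varepsilon,\beta)$-guarantee for (CP) requires $\beta\ge1+3/(4\varepsilon)$. Both statements hold with unit capacities, and both remain true if all linear inequalities in $(x,y)$ that are valid for the integer solutions of (1) are added to (CP).*

## 4 The rounding procedure

We now show that the bound on $\beta$ in Theorem 3.5 is tight up to a constant factor. Fix $\varepsilon\in(0,3]$ and put $\lambda=2+6/\varepsilon\ge4$.

Let $(x,y,z)$ be feasible for (CP). By decreasing $x$ we may assume that $\sum_ix_{ij}=1$ for all $j$. Objects with no clients are not stored. Write $\bar C_j=\sum_ic_{ij}x_{ij}$ and $Z_o=\sum_ec_ez_e^o$.

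**Step I: Choosing and pairing centers.** For each object $o$, scan $G_o$ in nondecreasing order of $\bar C_k$. If a center already chosen for $o$ lies within $\lambda\bar C_k$ of the current client $k$, let $\pi(k)$ be such a center. Otherwise make $k$ a center and put $\pi(k)=k$. Let $J_o$ be the set of centers for $o$. Then $\bar C_{\pi(k)}\le\bar C_k$ for all $k$, and $c_{jk}>\lambda\max(\bar C_j,\bar C_k)$ for distinct $j,k\in J_o$.

If $J_o=\{j\}$, call $j$ *solitary* and put $B_j=\mathcal F$. Otherwise, for $j\in J_o$, let $\Delta_j>\lambda\bar C_j$ be the distance from $j$ to the nearest other center in $J_o$, and put $B_j=\{i:c_{ij}<\Delta_j/2\}$. The sets $B_j$, $j\in J_o$, are disjoint. By Markov's inequality,
$$\sum_{i\in B_j}x_{ij}\ \ge\ 1-2/\lambda\ \ge\ \tfrac12.$$
Finally, repeatedly pair the two closest unpaired centers of $J_o$, until at most one is left.

**Step II: Choosing caches.** Introduce a variable $v_{ij}\ge0$ for each center $j$ and each $i\in B_j$, and write $v(j)=\sum_{i\in B_j}v_{ij}$. Let $Q$ be the polytope defined by:

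- $v(j)\le1$ for every center $j$, with equality if $j$ is solitary;
- $v(j)+v(k)\ge1$ for every pair $\{j,k\}$ formed in Step I;
- $\sum_{j:\,i\in B_j}v_{ij}\le u_i$ for every cache $i$.

The supports of the first two kinds of constraints form a laminar family, and those of the third kind form a partition. The incidence matrix of a union of two laminar families is totally unimodular [13, Chapter 41], so $Q$ is integral.

The restriction of $x$ lies in $Q$. For the third constraint, note that each cache lies in at most one set $B_j$ per object, and that $x_{ij}\le y_i^{o(j)}$.

An integer point $v\in Q$ defines a feasible solution. Store $o(j)$ at $i$ whenever $v_{ij}=1$, and assign each client to the nearest copy of its object. If $|J_o|=1$, join the single copy of $o$ directly to $r_o$. Otherwise take a minimum spanning tree $R_o$ on $J_o\cup\{r_o\}$ and add the edges $ij$ with $j\in J_o$ and $v_{ij}=1$.

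We bound the cost of this solution by affine functions of $v$. For a center $j$, let
$$A_j(v)=\sum_{i\in B_j}c_{ij}v_{ij}+\tfrac52\Delta_j\,(1-v(j)),$$
omitting the second term if $j$ is solitary. The tree of object $o$ has length at most
$$L_o(v)=\begin{cases}\sum_ic_{ir_o}v_{ij}&\text{if }J_o=\{j\},\\[2pt] c(R_o)+\sum_{j\in J_o}\sum_{i\in B_j}c_{ij}v_{ij}&\text{otherwise.}\end{cases}$$
The procedure returns the solution defined by a vertex of $Q$ that minimizes
$$\Phi(v)=\sum_{i,j}f_i^{o(j)}v_{ij}+\sum_{k\in\mathcal D}d_k\left(c_{k\pi(k)}+A_{\pi(k)}(v)\right)+\sum_oM_oL_o(v).$$

**Lemma 4.1** *For every integer $v\in Q$, each center $j$ has a copy of $o(j)$ within distance $A_j(v)$. Moreover, $A_j(x)\le5\bar C_j$.*

**Proof :** The first claim is clear if $v(j)=1$. Suppose that $v(j)=0$, and let $k$ be another center of the same object at distance $\Delta_j$. Consider the first pair formed that contains $j$ or $k$. Both were unpaired at that moment, so the two members of this pair are at most $\Delta_j$ apart. Each member is therefore within $2\Delta_j$ of $j$, and its ball has radius at most $\Delta_j/2$. One of the two balls contains a copy, which is within $\frac52\Delta_j$ of $j$.

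The second claim is immediate for a solitary center. For any other center it follows from $\frac12\Delta_j\sum_{i\notin B_j}x_{ij}\le\sum_{i\notin B_j}c_{ij}x_{ij}$. ∎

We use the following fact [7]. In a metric, if nonnegative edge weights $z'$ give weight at least 1 to every cut that separates two terminals, then a minimum spanning tree on the terminals has length at most $2\sum_ec_ez'_e$.

**Lemma 4.2** *Let $P_o=\sum_{j\in J_o}\bar C_j$. If $|J_o|=1$, then $L_o(x)\le Z_o$. If $|J_o|\ge2$, then $P_o\le\varepsilon Z_o/3$ and $L_o(x)\le(2+\varepsilon)Z_o$.*

**Proof :** Suppose that $J_o=\{j\}$. Apply (2) to the set of points at distance more than $t$ from $r_o$, and integrate over $t\ge0$. The right side integrates to $L_o(x)$. An edge $e$ crosses these cuts for a set of $t$ of measure at most $c_e$, so the left side integrates to at most $Z_o$.

Now suppose that $|J_o|\ge2$. Obtain $z'$ from $z^o$ by adding $x_{ij}$ to the edge $ij$, for every $j\in J_o$ and every cache $i$. Then $\sum_ec_ez'_e=Z_o+P_o$. If $S$ contains a center $j\in J_o$ but not $r_o$, then
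$$z'(\delta(S))\ \ge\ \sum_{i\in S}x_{ij}+\sum_{i\notin S}x_{ij}=1.$$
So every cut separating two points of $J_o\cup\{r_o\}$ has weight at least 1, and $c(R_o)\le2(Z_o+P_o)$.

For $0\le t<\Delta_j/2$, the ball of radius $t$ around $j$ defines such a cut. We claim that an edge $e=uw$ crosses these cuts for a total measure of at most $c_e$, summed over $j\in J_o$. The open balls of radii $\Delta_j/2$ are disjoint, and the claim is clear if at most one of them contains an end of $e$. If $u$ lies in the ball of $j$ and $w$ in the ball of $k\ne j$, the measure is
$$(\Delta_j/2-c_{ju})+(\Delta_k/2-c_{kw})\ \le\ c_{jk}-c_{ju}-c_{kw}\ \le\ c_e.$$

Integrating gives $Z_o+P_o\ge\sum_{j\in J_o}\Delta_j/2\ge\lambda P_o/2$. Hence $P_o\le2Z_o/(\lambda-2)=\varepsilon Z_o/3$, and
$$L_o(x)\ \le\ c(R_o)+P_o\ \le\ 2Z_o+3P_o\ \le\ (2+\varepsilon)Z_o.\qquad∎$$

By Lemma 4.1, the returned solution costs at most $\min_Q\Phi\le\Phi(x)$. The first sum in $\Phi(x)$ is at most $F$, since the sets $B_j$ of one object are disjoint. The second is at most $(\lambda+5)C$, by Step I and Lemma 4.1. The third is at most $(2+\varepsilon)Z$, by Lemma 4.2. This yields the following.

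**Theorem 4.3** *For $0<\varepsilon\le3$, every feasible solution of (CP) can be rounded to an integer solution of cost at most $F+(7+6/\varepsilon)C+(2+\varepsilon)Z$. The rounding takes polynomial time for rational data. Taking $\varepsilon=3$, the integrality gap of (CP) is at most 9.*

**Why $\Phi$ includes the trees.** The procedure in Section 4 of [2] chooses caches by min-cost flows whose costs involve only storage and access. The following example shows that this is not enough.

Take $N\ge2$ objects of weight $N$ on the real line. A cache $i_0$ at point 0 has capacity $N-1$ and storage cost 1, and is the root of every object. A cache $i_2$ at point 2 has capacity $N$ and storage cost 0. Each object has one client of demand 1 at point 1.

A fractional solution that assigns a total of $t$ to $i_2$ has $t\ge1$ and costs at least $N+(N-t)+2Nt\ge4N-1$. This value is attained by an integer solution. It is also attained by assigning every client to $i_2$ to the extent $1/N$, and the rest to $i_0$.

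Given the latter optimal solution, the flows of [2] may use either cache for each client, and they choose $i_2$ for all of them. The trees then cost at least $2N^2$. The analysis in [2] pays for attaching caches by noting that tree edges between two clusters are long, but the edge from a cluster to the root need not be. The LP solution in this example is not a vertex, and we make no claim about that procedure on vertex solutions.

## 5 Extensions

**The $k$-median variant.** Suppose that object $o$ may be stored in at most $k_o$ caches, as in Theorem 5.3(i) of [2]. The relaxation gains the constraints $\sum_iy_i^o\le k_o$.

The solution of Lemma 3.1 satisfies them with $k_o=n$, so the lower bounds carry over. For the upper bound, add the constraints $\sum_{j\in J_o}v(j)\le k_o$ to $Q$. They preserve the first laminar family, and $x$ satisfies them because the sets $B_j$ of one object are disjoint. The rest of the proof is unchanged.

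**Theorem 5.1** *Theorems 3.5 and 4.3 hold for connected data placement with an integer bound on the number of copies of each object.*

**The configuration relaxation.** One may ask whether the trade-off disappears once the weakness of the Steiner cut LP is removed. A *configuration* for object $o$ consists of a set of caches, an assignment of $G_o$ to them, and a Steiner tree joining them to $r_o$. The *configuration relaxation* chooses a probability distribution over configurations for each object, and requires the capacities to hold in expectation. Here $F$, $C$ and $Z$ denote expected costs. Because every single object is treated exactly, the natural target for the tree coefficient is now 1.

**Theorem 5.2** *Let $0<\eta\le3/2$. A $(1+\eta,\beta)$-guarantee for the configuration relaxation requires $\beta\ge1+3/(8\eta)$, and such a guarantee holds with $\beta=7+4/\eta$.*

**Proof :** For the lower bound, use the instance of Section 3 with $\varepsilon=2\eta$. Each filler picks a uniformly random cache on its ring and joins it directly to $j_0$. The main object picks a uniformly random ring and is stored in all its caches. It serves each $j_p$ at station $p$, and its tree consists of $n-1$ edges of that ring and one spoke to $j_0$.

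Every cache has expected load 1. Also $F=0$, $C\le\Lambda(\varepsilon n+\frac12)$ and $Z\le\Lambda(an+\frac32)$. Letting $n\to\infty$ in Lemma 3.4 gives
$$a+\tfrac32+\varepsilon\ \le\ \beta\varepsilon+(1+\eta)a.$$
Since $\eta a=3/4$, this means $\beta\ge1+3/(8\eta)$.

For the upper bound, the marginals of the distributions form a feasible solution of (CP) with the same costs. Run the procedure of Section 4 with $\varepsilon=3\eta/2$, changing only the choice of $R_o$.

For an object with $|J_o|\ge2$, draw a configuration and add to its tree the edge from each center to its assigned cache. The result connects $J_o\cup\{r_o\}$ and has expected length at most $Z_o+P_o$. So we may take $R_o$ to be a Steiner tree on $J_o\cup\{r_o\}$ of at most this length. By Lemma 4.2,
$$L_o(x)\ \le\ Z_o+2P_o\ \le\ (1+\eta)Z_o.$$
An object with one center still has $L_o(x)\le Z_o$. The access coefficient is $7+6/\varepsilon=7+4/\eta$. ∎
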